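# Uniformly closed families of powers in uniformly convex and uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**KEYWORDS** Uniformly closed; Relatively nonexpansive mapping; Rigidity sequence; Uniformly convex space; Random sequence

**Abstract** We ask for which exponents $n_1<n_2<\cdots$ the powers $\{T^{n_k}\}$ of every nonexpansive mapping with a fixed point form a uniformly closed family. We show that the answer in uniformly convex and uniformly smooth Banach spaces differs from the answer in Hilbert spaces. Whenever the exponents satisfy only finitely many integer linear relations of each length, we construct such a space, with von Neumann–Jordan constant arbitrarily close to 1, and a linear isometry whose powers $T^{n_k}$ converge strongly to the identity but have no nonzero common fixed point. For random exponents with nonincreasing selection probabilities of divergent sum, this gives the exact threshold for uniform closedness in these spaces. Two examples complete the picture. One gives explicit exponents covered by the theorem, and the other separates uniformly convex spaces from general Banach spaces.

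**MATHEMATICS SUBJECT CLASSIFICATION:** 47H09; 47H10; 46B20; 47A35

## 1. Introduction

A hybrid projection method for a family $\{S_k\}$ produces a convergent sequence with $\|x_k-S_kx_k\|\to0$. A further hypothesis is then needed to recognize the limit as a common fixed point. In 2011, Ceng et al. [2] used condition UARC for this purpose. In 2015, Zhang, Su and Cheng [1] replaced it by uniform closedness, working in a uniformly convex and uniformly smooth Banach space.

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and write $F(S)$ for the fixed point set of $S$. A family of self-mappings $S_k$ of $C$ with a common fixed point is *uniformly closed* if

$$x_k\to x,\quad \|x_k-S_kx_k\|\to0\quad\Longrightarrow\quad x\in\bigcap_kF(S_k).$$

If $E$ is smooth with duality mapping $J$, put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. A surjective linear isometry preserves $\phi$ and is weakly continuous, so it is relatively nonexpansive in the sense of [1]. For a family of such isometries, uniform closedness is therefore the only requirement that [1, Theorem 3.1] places on the family.

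Example 2 of [1], given there to separate uniform closedness from UARC, consists of the powers of a single rotation. This suggests the following notion. Throughout, $\{n_k\}_{k\ge1}$ is a strictly increasing sequence of positive integers. We call it *admissible* for a class of Banach spaces if $\{T^{n_k}\}$ is uniformly closed for every $E$ in the class, every $C\subset E$ as above, and every nonexpansive $T:C\to C$ with $F(T)\neq\emptyset$.

Let $\mathcal U$ be the class of uniformly convex and uniformly smooth spaces. Let $\mathcal H$ be the class of spaces whose unit ball is uniformly homeomorphic to a subset of a Hilbert space. It contains every $L^p$ with $1\le p<\infty$ [3, Chapter 9].

**Question.** Is a sequence that is admissible for Hilbert spaces also admissible for $\mathcal U$?

The Hilbert case belongs to the theory of rigidity sequences, developed by Bergelson et al. [4] and by Eisner and Grivaux [5]. At the other extreme, Ruzsa [6] and Zelenyuk and Protasov [7] studied *nullpotent* sequences, which tend to zero in some Hausdorff group topology on $\mathbb Z$. Ruzsa proved that sufficiently sparse random sequences are nullpotent. Badea, Grivaux and Matheron [8, Theorem 3.16] deduced that certain random sequences are nullpotent without being rigidity sequences. These results do not produce uniformly convex spaces.

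On the geometric side, Glasner and Weiss [9] found a monothetic group that is representable on a reflexive space but not on a Hilbert space. Recently, a superreflexive space whose sphere does not embed uniformly into Hilbert space was constructed from expanders [10]. Our question requires an isometry with prescribed return times in addition to the space.

A *relation* of $\{n_k\}$ is a nonzero finitely supported integer sequence $(c_k)$ with $\sum c_kn_k=0$. Its *length* is $\sum|c_k|$. We call $\{n_k\}$ *asymptotically independent* if it has only finitely many relations of each length.

We prove that no asymptotically independent sequence is admissible for $\mathcal U$, however slowly the lengths of its relations grow (Theorem 3.1). This covers Ruzsa's random sequences and answers the question in the negative. It also gives the exact threshold for random sequences with nonincreasing probabilities (Theorem 3.3).

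The proof adapts three known devices:

- truncation of radial functions by contour integration, as used with the analytic families of Pytlik and Szwarc [11];
- random partitions as a source of local embeddings, as in Charikar, Makarychev and Makarychev [12];
- weighted sums of norms, as in Davis et al. [13].

## 2. Preliminaries and lemmas

The von Neumann–Jordan constant $C_{NJ}(X)$ is the least $\kappa$ such that

$$\|x+y\|^2+\|x-y\|^2\le2\kappa(\|x\|^2+\|y\|^2),\quad\forall\,x,y\in X.\tag{2.1}$$

Inequality (2.1) passes to subspaces, $\ell^2$-sums and ultraproducts. Hilbert spaces have constant 1. Real and complex $L^q$ satisfy (2.1) with $\kappa=2^{1-2/q}$ when $q\ge2$ [14]. Every uniformly convex space has constant less than 2 [15].

**Lemma 2.1** ([16,17] and the proof of [18, Proposition 2.3]). *If $C_{NJ}(X)<2$, then $X$ is reflexive. If moreover $T$ is a surjective linear isometry of $X$ and $\eta>0$, then $X$ has a $T$-invariant, uniformly convex and uniformly smooth norm within a factor $1+\eta$ of the given one.*

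Let $0<p_n<1$ and $\sum p_n=\infty$. The *random sequence associated with* $\{p_n\}$ lists, in increasing order, the integers obtained by selecting each $n\ge1$ independently with probability $p_n$. A sequence is *Hartman equidistributed* if $\frac1K\sum_{k\le K}z^{n_k}\to0$ for every $z\ne1$ on the unit circle $\mathbb T$.

**Lemma 2.2** (Bourgain [19]; see [8, Theorem 3.19 and Remark 3.17]). *If $\{p_n\}$ is nonincreasing and $\frac1{\log N}\sum_{n\le N}p_n\to\infty$, then the random sequence is almost surely Hartman equidistributed.*

**Lemma 2.3.** *Let $T:C\to C$ be nonexpansive, $x_k\to x$ and $\|x_k-T^{n_k}x_k\|\to0$. Then $T^{n_k}x\to x$, and $\|T^{n+1}x-T^nx\|=\|Tx-x\|$ for all $n\ge0$.*

**Proof.** We have $\|T^{n_k}x-x\|\le2\|x-x_k\|+\|T^{n_k}x_k-x_k\|\to0$. The numbers $\|T^{n+1}x-T^nx\|$ are nonincreasing and tend to $\|Tx-x\|$ along $\{n_k\}$, so they are constant. □

The remaining spaces in this section are complex.

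**Definition 2.4.** For an abelian group $G$, let $\mathcal B_\kappa(G)$ be the set of functions $g\mapsto\langle\pi(g)y,y^*\rangle$. Here $\pi$ is a representation of $G$ by linear isometries of a Banach space satisfying (2.1), and $\|y\|,\|y^*\|\le1$.

Taking $\ell^2$-sums shows that $\mathcal B_\kappa(G)$ is absolutely convex. Taking ultraproducts shows that it is closed under pointwise limits. Hence it is closed under integration of continuous families against compactly supported complex measures of total variation at most 1. These sets are also preserved by composition with homomorphisms.

**Lemma 2.5.** *Let $q>2$ and $\kappa=2^{1-2/q}$. There is an open subset $\Omega$ of the unit disc, containing $(0,1)$ and a punctured neighbourhood of $0$, such that*

$$g\mapsto z_1^{|g_1|}\cdots z_m^{|g_m|}$$

*belongs to $\mathcal B_\kappa(\mathbb Z^m)$ for all $m$ and all $z_1,\dots,z_m\in\Omega$.*

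**Proof.** For $\alpha=1/q+i\tau$ with $\tau$ real,

$$\alpha(1-\alpha)=\tfrac1q\big(1-\tfrac1q\big)+\tau^2+i\tau\big(1-\tfrac2q\big).$$

Since $q\neq2$, the numbers $c\alpha(1-\alpha)$ with $c>0$ cover a sector $|\arg\zeta|<\beta$ for some $0<\beta<\pi/2$. Let $\Omega$ be the image of this sector under $\zeta\mapsto e^{-\zeta}$. It has the stated shape.

For $u\in\mathbb R^{2N}$, let $\gamma_u$ be the probability density proportional to $e^{-\|\xi-u\|_2^2}$. Then $\gamma_u^\alpha$ and $\gamma_u^{1-\alpha}$ are unit vectors of $L^q$ and of its dual, respectively. Completing the square gives

$$\int\gamma_v^\alpha\gamma_u^{1-\alpha}\,d\xi=e^{-\alpha(1-\alpha)\|u-v\|_2^2}.$$

Given $z=e^{-c\alpha(1-\alpha)}$, take $u=\sqrt{c/2}\,(1,\dots,1,0,\dots,0)$ with $N$ ones. Its cyclic shift by $t$ places is at squared distance $c|t|$ from $u$ when $|t|\le N$. So the action of $\mathbb Z$ on $L^q(\mathbb R^{2N})$ by cyclic shifts of coordinates has a coefficient equal to $z^{|t|}$ for $|t|\le N$. Take the product of $m$ such actions on $L^q(\mathbb R^{2Nm})$ and let $N\to\infty$. □

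For a sequence $f=(f(n))_{n\ge0}$, let $\|f\|_\Omega$ be the infimum of the total variations of the complex measures $\sigma$, compactly supported in $\Omega$, such that $f(n)=\int z^n\,d\sigma$ for all $n\geq 0$. Clearly $|f(n)|\le\|f\|_\Omega$.

**Lemma 2.6.** *For every $\varepsilon>0$ there are a finitely supported $f$ and a number $b\ge1$ such that $f(0)=1$, $|f(1)-1|\le\varepsilon$ and*

$$\|(e^{sn}f(n))_n\|_\Omega\le(1+\varepsilon)e^{bs},\quad\forall\,s\ge0.$$

**Proof.** Fix $\lambda,\eta\in(0,1)$. Let $\partial\subset\Omega$ be the positively oriented boundary of a thin rectangle with $[0,\lambda]$ in its interior. By Runge's theorem, $(z-\lambda)^{-1}$ is a uniform limit on $\partial$ of Laurent polynomials. So for a suitable Laurent polynomial $P$, the finitely supported sequence

$$f_0(n)=\frac1{2\pi i}\int_\partial z^nP(z)\,dz$$

satisfies $\|f_0-(\lambda^n)_n\|_\Omega\le\eta$. Put $f=f_0/f_0(0)$. If $1-\lambda$ and $\eta$ are small, then $\|f\|_\Omega\le1+\varepsilon$ and $|f(1)-1|\le\varepsilon$.

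Suppose $f$ vanishes beyond $R\ge1$. The indicator of each $j\ge0$ has finite norm, since it is represented by $z^{-j-1}dz/(2\pi i)$ on $\partial$. Hence for some $D\ge1$ and all $s\geq0$,

$$\|(e^{sn}f(n))_n\|_\Omega\le1+\varepsilon+D(e^{Rs}-1)\le(1+\varepsilon)e^{DRs},$$

by Bernoulli's inequality. Take $b=DR$. □

Next, let $G$ be the group of finitely supported integer families $g=(g_k)$ on a countable index set. Given weights $\omega_k>0$, put

$$|g|=\sum_k\omega_k|g_k|,\qquad B_t=\{g\in G:|g|\le t\}.$$

For the rest of this section, $r\ge1$ and $\Lambda:G\to\mathbb Z$ is a homomorphism that is *injective on $B_{4r}$*.

For $s>0$ we define a random equivalence relation on $G$. Delete each edge $\{j,j+1\}$ of the $k$-th copy of $\mathbb Z$ independently with probability $1-e^{-s\omega_k}$. Write $g\sim g'$ if, for every $k$, no edge between $g_k$ and $g'_k$ is deleted. The law of $\sim$ is translation invariant, and

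$$\mathbb P(g\sim g')=e^{-s|g-g'|}.$$

For a finite set $U\subset\mathbb Z$ and $u\in U$, put

$$Z_u=U\cap\{u+\Lambda g:\ g\in B_{2r},\ g\sim0\}.$$

The sets $Z_u$ need not partition $U$, but they nearly have the symmetry of a partition.

**Lemma 2.7.** *For $u,v\in U$ and every function $h:2^U\to[0,M]$,*

$$\big|\mathbb E[1_{\{v\in Z_u\}}h(Z_u)]-\mathbb E[1_{\{u\in Z_v\}}h(Z_v)]\big|\le M|U|e^{-sr}.$$

**Proof.** Both terms vanish unless $v-u=\Lambda g$ with $g\in B_{2r}$. In that case $Z_v$ has the same law as

$$Z'=U\cap\{u+\Lambda g':\ |g'-g|\le2r,\ g'\sim g\}.$$

By injectivity, each of the events $v\in Z_u$ and $u\in Z'$ coincides with the event $g\sim0$.

At most $|U|$ elements $g'\in B_{4r}$ satisfy $u+\Lambda g'\in U$, and $g$ is one of them. Outside an event of probability at most $|U|e^{-sr}$, all of these that are equivalent to $0$ lie in $B_r$. If this happens and $g\sim0$, then $|g|\le r$ and

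$$Z_u=U\cap\{u+\Lambda g':g'\in B_r,\ g'\sim0\}=Z'.$$

The estimate follows. □

The following result is the main step of the paper.

**Proposition 2.8.** *Let $\kappa\geq1$, $1<\theta\le2$ and $\theta^r>256$. Suppose that $\psi:G\to\mathbb C$ satisfies*

$$e^{s(|\cdot|-1)}\psi\in\mathcal B_\kappa(G),\quad\forall\,s>0.\tag{2.2}$$

*Then $\psi$ vanishes outside $B_1$. Define $\psi_\Lambda(\Lambda g)=\psi(g)$ for $g\in B_{4r}$, and $\psi_\Lambda=0$ elsewhere on $\mathbb Z$. There is a translation invariant Banach space $X$, continuously included in $\ell^\infty(\mathbb Z)$, such that translations are isometries, $C_{NJ}(X)\le\kappa\theta^4$ and $\psi_\Lambda\in X$.*

**Proof.** Members of $\mathcal B_\kappa(G)$ are bounded by 1, so letting $s\to\infty$ in (2.2) gives the first assertion. Below, $w$ is a finitely supported function on $\mathbb Z$ with support $W$, and $\langle w,\xi\rangle=\sum_nw(n)\xi(n)$.

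First, fix $s>0$ and write $e^{s(|g|-1)}\psi(g)=\langle\pi(g)y,y^*\rangle$ as in Definition 2.4. If a finite set $Z$ lies in some $u+\Lambda B_{2r}$, write its points as $v=u+\Lambda g_v$ with $g_v\in B_{2r}$, and put

$$H_w(Z)=\Big\|\sum_{v\in Z}w(v)\pi(g_v)y\Big\|^2.$$

This does not depend on $u$, because $g_v-g_{v'}\in B_{4r}$ is determined by $v-v'$ and $\pi$ is isometric. For other $Z$ put $H_w(Z)=0$. In all cases $H_w(Z)\le|W|\,\|w\|_2^2$. For finite $U\supset W$, define

$$R_U(w)=\sum_{u\in U}\mathbb E\,\frac{H_w(Z_u)}{|Z_u|}.$$

For fixed $U$, the functional $R_U$ is the square of a seminorm satisfying (2.1).

Apply Lemma 2.7 to $h(Z)=H_w(Z)/(|Z|\,|Z\cap W|)$, read as $0$ when $Z\cap W=\emptyset$, and sum over $u\in U$ and $v\in W$. The first expectations add up to $R_U(w)$. The second add up to

$$\sum_{v\in W}\mathbb E\,\frac{H_w(Z_v)}{|Z_v\cap W|}=R_W(w).$$

Therefore

$$|R_U(w)-R_W(w)|\le|U|^4e^{-sr}\|w\|_2^2.\tag{2.3}$$

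Now take $U=W\cup\{0\}$. Since $\mathbb P(g\sim0)=e^{-s|g|}$,

$$\langle w,\psi_\Lambda\rangle=e^s\,\mathbb E\Big\langle\sum_{g\in B_{2r},\,g\sim0}w(\Lambda g)\pi(g)y,\ y^*\Big\rangle.$$

Hence $|\langle w,\psi_\Lambda\rangle|^2\le e^{2s}\,\mathbb EH_w(Z_0)$. Apply Lemma 2.7 with $u=0$ and $h(Z)=H_w(Z)/|Z\cap W|$, and sum over $v\in W$. This gives

$$|\langle w,\psi_\Lambda\rangle|^2\le e^{2s}\big(R_W(w)+|U|^3e^{-sr}\|w\|_2^2\big).\tag{2.4}$$

Second, we let $s$ grow with the size of the support. For $i\ge0$, let $\Sigma_i$ be the set of $w$ with $|W|\le2^i$. Define $s_i>0$ by $16^{i+1}e^{-s_ir}=\theta-1$, and put

$$Q_i(w)=R_W(w)+\|w\|_2^2\qquad\text{with }s=s_i.$$

Each $Q_i$ is translation invariant, $Q_i(cw)=|c|^2Q_i(w)$, and

$$\|w\|_2^2\le Q_i(w)\le(1+|W|^2)\|w\|_2^2.\tag{2.5}$$

Let $w_1,w_2\in\Sigma_i$, and let $U$ be the union of their supports, so that $|U|\le2^{i+1}$. By (2.3), on functions supported in $U$, each of $Q_i$ and $R_U+\|\cdot\|_2^2$ is at most $\theta$ times the other. Thus

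$$Q_i(w_1+w_2)+Q_i(w_1-w_2)\le2\kappa\theta^2\big(Q_i(w_1)+Q_i(w_2)\big).\tag{2.6}$$

With $D=(16/(\theta-1))^{2/r}$, inequality (2.4) gives

$$|\langle w,\psi_\Lambda\rangle|^2\le D\,256^{i/r}Q_i(w),\quad\forall\,w\in\Sigma_i.\tag{2.7}$$

Next, we link the different values of $i$. Put $P_j=\sum_{i\ge j}\theta^{j-i}Q_i$, which is finite by (2.5). Then $Q_j\le P_j$ and $P_{j+1}\le\theta P_j$. So (2.6) yields, for $w_1,w_2\in\Sigma_j$,

$$P_{j+1}(w_1+w_2)+P_{j+1}(w_1-w_2)\le2\kappa\theta^3\big(P_j(w_1)+P_j(w_2)\big).\tag{2.8}$$

For $\xi\in\ell^\infty(\mathbb Z)$ define

$$N_j(\xi)=\sup\{|\langle w,\xi\rangle|:\ w\in\Sigma_j,\ P_j(w)\le1\}.$$

By (2.5), each $N_j$ is a translation invariant norm equivalent to the supremum norm. No convexity of $P_j$ is needed for this.

Let $w_1,w_2\in\Sigma_j$ satisfy $P_j(w_1)+P_j(w_2)\le1$. Since $w_1\pm w_2\in\Sigma_{j+1}$, the Cauchy–Schwarz inequality and (2.8) give

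$$\begin{aligned}|\langle w_1,\xi_1+\xi_2\rangle+\langle w_2,\xi_1-\xi_2\rangle|^2&=|\langle w_1+w_2,\xi_1\rangle+\langle w_1-w_2,\xi_2\rangle|^2\\&\le2\kappa\theta^3\big(N_{j+1}(\xi_1)^2+N_{j+1}(\xi_2)^2\big).\end{aligned}$$

Taking the supremum over $w_1,w_2$ and using the homogeneity of $P_j$, we obtain

$$N_j(\xi_1+\xi_2)^2+N_j(\xi_1-\xi_2)^2\le2\kappa\theta^3\big(N_{j+1}(\xi_1)^2+N_{j+1}(\xi_2)^2\big).\tag{2.9}$$

Finally, let $X$ consist of all $\xi\in\ell^\infty(\mathbb Z)$ with

$$\|\xi\|^2=\sum_{j\ge0}\theta^{-j}N_j(\xi)^2<\infty.$$

This norm is translation invariant and dominates a multiple of the supremum norm. The space is complete by Fatou's lemma. Multiplying (2.9) by $\theta^{-j}$ and summing shows that $C_{NJ}(X)\le\kappa\theta^4$. By (2.7), $N_j(\psi_\Lambda)^2\le D\,256^{j/r}$. Since $256^{1/r}<\theta$, we have $\psi_\Lambda\in X$. □

## 3. Main results

**Theorem 3.1.** *Let $\{n_k\}$ be asymptotically independent and let $\varepsilon>0$. Then there are a nonzero separable, uniformly convex and uniformly smooth Banach space $E$ with $C_{NJ}(E)<1+\varepsilon$, and a surjective linear isometry $T$ of $E$, such that*

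$$\lim_{k\to\infty}\|T^{n_k}x-x\|=0,\quad\forall\,x\in E,\qquad\text{and}\qquad\bigcap_kF(T^{n_k})=\{0\}.$$

*In particular, $\{T^{n_k}\}$ is a family of relatively nonexpansive mappings that is not uniformly closed.*

**Proof.** We may assume $\varepsilon<1$. Choose $q>2$ and $\theta\in(1,2]$ so that $\kappa=2^{1-2/q}$ satisfies $\kappa\theta^4<1+\varepsilon$. Choose $r\geq1$ with $\theta^r>256$.

First, we define the weights. For $l\ge1$, let $f_l$ and $b_l$ be given by Lemma 2.6 with tolerance $2^{-l}$. Choose a decreasing sequence $\{\tau_l\}$ with $0<\tau_l\le2^{-l}/b_l$. By asymptotic independence there are $K_1<K_2<\cdots$ such that every relation of length at most $8r/\tau_l$ is supported on indices below $K_l$.

Let $G$ be the group of finitely supported integer sequences $(g_k)_{k\ge K_1}$, with unit vectors $e_k$. Put

$$\omega_k=\tau_l\quad(K_l\le k<K_{l+1}),\qquad\Lambda g=\sum_kg_kn_k.$$

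Suppose $g\ne0$, $\Lambda g=0$, and the largest index in the support of $g$ lies in $[K_l,K_{l+1})$. Then $|g|\ge\tau_l\sum_k|g_k|>8r$. Hence $\Lambda$ is injective on $B_{4r}$.

Second, we define $\psi$. Put

$$t_l(g)=\sum_{K_l\le k<K_{l+1}}|g_k|,\qquad\psi(g)=\frac13\prod_{l\ge1}f_l(t_l(g)).$$

For each $g$, all but finitely many factors equal 1. For $s>0$,

$$e^{s|g|}\psi(g)=\frac13\lim_{m\to\infty}\prod_{l\le m}e^{s\tau_lt_l(g)}f_l(t_l(g)).$$

We have

$$\prod_{l\le m}(1+2^{-l})e^{sb_l\tau_l}<3e^s.$$

So by Lemma 2.6, the $m$-th partial product is an integral of the functions $g\mapsto\prod_{l\le m}z_l^{t_l(g)}$ against a product measure on $\Omega^m$ of total variation at most $3e^s$. These functions lie in $\mathcal B_\kappa(G)$ by Lemma 2.5. Hence (2.2) holds. Let $X$ and $\xi=\psi_\Lambda\in X$ be given by Proposition 2.8.

Now, we claim that

$$\lim_{k\to\infty}\xi(n+n_k)=\xi(n),\quad\forall\,n\in\mathbb Z.\tag{3.1}$$

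Suppose $n\notin\Lambda B_2$. Since $|e_k|\le1$, we have $n+n_k\notin\Lambda B_1$ for $k\ge K_1$, and both sides vanish. Suppose instead that $n=\Lambda g$ with $g\in B_2$. If $K_l\le k<K_{l+1}$ and $l$ is so large that $t_l(g)=0$, then $g+e_k\in B_{4r}$ and

$$\xi(n+n_k)=\psi(g+e_k)=f_l(1)\psi(g)=f_l(1)\xi(n).$$

As $f_l(1)\to1$, (3.1) follows.

Next, regard $X$ as a real space, and let $T$ be the shift $(Tx)(n)=x(n+1)$. By Lemma 2.1, $X$ is reflexive and has an equivalent $T$-invariant norm that is uniformly convex and uniformly smooth, with $C_{NJ}<1+\varepsilon$. We use this norm from now on.

The sequence $\{T^{n_k}\xi\}$ is bounded, and coordinate evaluations are continuous on $X$. So (3.1) shows that its only weak cluster point is $\xi$, and hence $T^{n_k}\xi\rightharpoonup\xi$. Since $\|T^{n_k}\xi\|=\|\xi\|$, uniform convexity gives $T^{n_k}\xi\to\xi$ in norm.

Finally, let $d$ be the greatest common divisor of the $n_k$. Let $E$ be the closed real linear span of the vectors $T^n(\xi-T^d\xi)$, $n\in\mathbb Z$. Then $T$ is a surjective isometry of $E$, and $T^{n_k}x\to x$ for all $x\in E$ by density.

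Choose an integer $m$ with $1<m\tau_1\le2$. Then $\xi(mn_{K_1})=\psi(me_{K_1})=0$, whereas $\xi(0)=1/3$. Thus $T^d\xi\ne\xi$ and $E\ne\{0\}$. The Cesàro means of $T^d$ tend strongly to zero on $\overline{(I-T^d)X}$, which contains $E$. Hence, in $E$,

$$\bigcap_kF(T^{n_k})=F(T^d)=\{0\}.$$

Any nonzero constant sequence $x_k=x$ now violates uniform closedness. □

For comparison we record the situation in $\mathcal H$. The proof is a standard averaging argument; compare [3, Chapter 8].

**Theorem 3.2.** *Suppose that the $n_k$ have greatest common divisor 1. The following statements are equivalent.*

(i) *$\{n_k\}$ is admissible for Hilbert spaces.*

(ii) *The Dirac mass at 1 is the only probability measure $\sigma$ on $\mathbb T$ with $\int z^{n_k}d\sigma\to1$.*

(iii) *$\{n_k\}$ is admissible for $\mathcal H$.*

*Every Hartman equidistributed sequence has greatest common divisor 1 and satisfies these statements.*

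**Proof.** Clearly (iii) implies (i). Assume (i), and let $\sigma$ be a probability measure with $\int z^{n_k}d\sigma\to1$. Let $T$ be multiplication by $z$ on $L^2(\sigma)$. Then $T^{n_k}1\to1$, so $T^{n_k}1=1$ for all $k$. Hence $T1=1$, which proves (ii).

Assume (ii). Let $T$ be a nonexpansive self-mapping of $C\subset E\in\mathcal H$ with a fixed point, and let $x$ be as in Lemma 2.3. The orbit of $x$ is bounded. Let $v_n$ be the image of $T^nx$ under a uniform embedding into Hilbert space of a ball containing the orbit. With a Banach limit $\operatorname{LIM}$, put

$$a(j)=\operatorname{LIM}_n\exp(-\|v_{n+|j|}-v_n\|^2),\quad j\in\mathbb Z.$$

The Gaussian kernel is positive definite and $\operatorname{LIM}$ is shift invariant, so $a$ is positive definite. By Herglotz's theorem, $a(j)=\int z^jd\sigma$ for a probability measure $\sigma$.

Since $\sup_n\|T^{n+n_k}x-T^nx\|\le\|T^{n_k}x-x\|\to0$, we have $a(n_k)\to1$. By (ii), $a(1)=1$. If $Tx\neq x$, Lemma 2.3 would give $\inf_n\|v_{n+1}-v_n\|>0$, and so $a(1)<1$. Thus $Tx=x$, and (iii) holds.

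For a Hartman equidistributed sequence, testing roots of unity shows that the greatest common divisor is 1. The Cesàro means of $\int z^{n_k}d\sigma$ tend to $\sigma(\{1\})$, which gives (ii). □

**Theorem 3.3.** *Let $\{p_n\}\subset(0,1)$ be nonincreasing with $\sum p_n=\infty$, and let $\{n_k\}$ be the associated random sequence.*

(i) *If $p_n=O(n^{\delta-1})$ for every $\delta>0$, then almost surely the conclusion of Theorem 3.1 holds for every $\varepsilon>0$. In particular, $\{n_k\}$ is not admissible for $\mathcal U$.*

(ii) *Otherwise, $\{n_k\}$ is almost surely admissible for all Banach spaces.*

(iii) *If $\frac1{\log N}\sum_{n\le N}p_n\to\infty$, then $\{n_k\}$ is almost surely admissible for $\mathcal H$.*

**Proof.** Let $A$ be the set of selected integers. The counting arguments are routine; compare [6].

(i) Fix nonzero integers $c_1,\dots,c_h$ and $0<\delta<1/h$. Consider the solutions in $A$ of $\sum c_ia_i=0$ with $a_1>\dots>a_h$ and $N\le a_1<2N$. The other entries determine $a_1$, so the expected number of solutions is at most

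$$p_N\Big(\sum_{n<2N}p_n\Big)^{h-1}=O(N^{h\delta-1}).$$

This is summable over $N=2^j$. Only finitely many coefficient vectors have a given length, so $\{n_k\}$ is almost surely asymptotically independent. Theorem 3.1 applies.

(ii) There is $\delta\in(0,1)$ with $p_N\ge N^{\delta-1}$ for infinitely many $N$. For such $N$, thin $A\cap(N/2,N]$ so that each integer is present independently with probability $p=N^{\delta-1}$. Fix $h\ge2$ with $2h\delta>1$. Let $Y$ count the solutions, with distinct entries in the thinned set, of

$$a_1+\dots+a_h=1+b_1+\dots+b_h.\tag{3.2}$$

For large $N$, the interval $(N/2,N]$ contains at least $cN^{2h-1}$ such tuples, where $c>0$ depends only on $h$. To see this, choose all entries but $a_1$ within $N/(10h)$ of $3N/4$, and discard the $O(N^{2h-2})$ tuples with a repetition. Thus $\mu=\mathbb EY\ge c(Np)^{2h}/N\to\infty$.

For $1\le i<2h$, a given tuple shares exactly $i$ entries with $O(N^{2h-i-1})$ others. Hence

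$$\operatorname{Var}Y=O\big(\mu+\mu^2/(Np)\big)=o(\mu^2),$$

and $\mathbb P(Y>0)\to1$ along these $N$. So almost surely (3.2) has solutions in $A$ with all entries arbitrarily large.

Let $T$ and $x$ be as in Lemma 2.3. The function $n\mapsto\|T^nx-x\|$ is subadditive. So along these solutions, $B=b_1+\dots+b_h$ satisfies $T^Bx\to x$ and $T^{B+1}x\to x$. Therefore $Tx=x$.

(iii) Combine Lemma 2.2 with Theorem 3.2. □

**Corollary 3.4.** *For $p_n=\log(n+2)/(n+2)$, the random sequence is almost surely admissible for Hilbert spaces and for every $L^p$, $1\le p<\infty$, but not for $\mathcal U$.*

**Proof.** Both (i) and (iii) of Theorem 3.3 apply. □

**Remark 3.5.** For these exponents, [1, Theorem 3.1] can be used with the powers of any surjective linear isometry of $L^p$, $1<p<\infty$. Yet its closedness hypothesis fails in spaces with von Neumann–Jordan constant arbitrarily close to 1. By Theorem 3.2 these spaces lie outside $\mathcal H$, as does the space of [10].

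Our results concern the closedness hypothesis. We do not claim that the iteration of [1] has a wrong limit for these families, nor do we characterize all deterministic sequences admissible for $\mathcal U$.

## 4. Examples

The first example gives explicit exponents for Theorem 3.1.

**Example 1.** Suppose that $n_{k+1}/n_k$ tends to a transcendental number $\alpha$, as for $n_k=\lfloor e^k\rfloor$ or $n_k=\lfloor\pi^k\rfloor$. Such sequences are known to be nullpotent [7].

**Conclusion 4.1.** *The sequence $\{n_k\}$ is asymptotically independent, and hence not admissible for $\mathcal U$.*

**Proof.** Otherwise there are fixed nonzero $c_1,\dots,c_h$ and infinitely many relations $\sum c_in_{k_i}=0$ with $k_1>\dots>k_h$ and $k_1\to\infty$. Pass to a subsequence along which each $k_1-k_i$ either equals a constant $d_i$ or tends to infinity. Divide by $n_{k_1}$ and take the limit. Since $\alpha>1$, we get $\sum c_i\alpha^{-d_i}=0$, summed over the indices of the first kind. These include $i=1$, and the $d_i$ are distinct. This contradicts transcendence. □

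In Theorem 3.3, the class $\mathcal U$ behaves like the class of all Banach spaces. The second example shows that this is not so for every sequence. It uses the classical interchange of iterated weak limits in reflexive spaces.

**Example 2.** Enumerate the triples $(m,j,i)$ with $m\ge2$, $1\le j\le m^2$ and $i\ge1$. In this order choose integers $b=b(m,j,i)$, said to have *level* $m$, such that

$$b>1+m+\sum m'(b'+1).\tag{4.1}$$

The sum runs over the earlier integers $b'$, with $m'$ the level of $b'$. Let $\mathcal A_m$ consist of the numbers

$$\sum_{j=1}^{m^2}b(m,j,i_j)\quad(i_1<\dots<i_{m^2})\qquad\text{and}\qquad1+\sum_{j=1}^{m^2}b(m,j,i_j)\quad(i_1>\dots>i_{m^2}).$$

We call these increasing and decreasing terms, respectively.

**Conclusion 4.2.** *There is a nonempty finite set $A_m\subset\mathcal A_m$ such that*

$$\|Vy-y\|\le2\max_{a\in A_m}\|V^ay-y\|+\|y\|/m\tag{4.2}$$

*for every surjective linear isometry $V$ of a space $Y$ with $C_{NJ}(Y)\le2-1/m$, and every $y\in Y$.*

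**Proof.** Such a space is reflexive. Let $P_j$ be the weak operator limit of $V^{b(m,j,i)}$ along a free ultrafilter in $i$. The $P_j$ commute with $V$, and hence with one another. Let $P$ be their product, and put $S=\sup_{a\in\mathcal A_m}\|V^ay-y\|$. Taking iterated limits in the two opposite orders gives $\|Py-y\|\le S$ and $\|VPy-y\|\le S$. Thus $\|Vy-y\|\le2S$.

If no finite set satisfied (4.2), we could take unit counterexamples for an increasing sequence of finite sets exhausting $\mathcal A_m$. Their ultraproduct would satisfy $\|Vy-y\|\ge2S+1/m$, a contradiction. □

Let $\{n_k\}$ enumerate $\bigcup_mA_m$ in increasing order. Its greatest common divisor $d$ is 1, by (4.2) applied to the plane rotation through $2\pi/d$.

**Conclusion 4.3.** *The sequence $\{n_k\}$ is admissible for all uniformly convex spaces.*

**Proof.** Let $E$ be uniformly convex, and let $T$ and $x$ be as in Lemma 2.3 with $F(T)\ne\emptyset$. Give $\ell^\infty(\mathbb Z;E)$ the seminorm $(\operatorname{LIM}_{n\to+\infty}\|v_n\|^2)^{1/2}$, and let $Y$ be its Hausdorff completion. Then $C_{NJ}(Y)\le C_{NJ}(E)<2$, and the shift $V$ is a surjective isometry of $Y$.

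Let $y=(T^nx)_{n\ge0}$, extended by zero. Then $\|Vy-y\|=\|Tx-x\|$ and $\|V^ay-y\|\le\|T^ax-x\|$. Since $\min A_m>m$, letting $m\to\infty$ in (4.2) gives $Tx=x$. □

**Conclusion 4.4.** *The sequence $\{n_k\}$ is not admissible for $\ell^\infty(\mathbb Z)$.*

**Proof.** Put

$$x(n)=\min\Big\{1,\ \inf\Big\{\sum_l\frac1{m_l}:\ n=\sum_l\pm a_l,\ a_l\in\mathcal A_{m_l}\Big\}\Big\}.$$

This function is even, subadditive and zero at $0$. So the shift $T$ satisfies $\|T^nx-x\|_\infty=x(n)$, and $T^{n_k}x\to x$. Since $\bigcap_kF(T^{n_k})=F(T)$, it remains to show that $x(1)=1$.

Suppose that $1=\sum\pm a_l$ with $\sum1/m_l<1$. Then fewer than $m$ terms come from $\mathcal A_m$. Expanding the terms gives

$$1=\sum_bc(b)\,b+\sum_me_m,\tag{4.3}$$

where $e_m$ is the signed number of decreasing terms of level $m$. We have $|e_m|<m$, and $|c(b)|<m$ for $b$ of level $m$.

We claim that if $e_m\ne0$, then $c(b)\ne0$ for some $b$ of level $m$. Otherwise, for each of the $m^2$ values of $j$, cancellation forces an increasing term and a decreasing term to share the index $i_j$. A given pair can do so for at most one $j$, and there are fewer than $m^2$ pairs. This proves the claim.

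It follows from (4.3) and the claim that some $c(b)$ is nonzero. Take the last such $b$ in the enumeration, and let $m$ be its level. By the claim and (4.1), the right-hand side of (4.3) has absolute value at least $b-m-\sum m'(b'+1)>1$. This is a contradiction. □

## References

[1] J. Zhang, Y. Su, Q. Cheng, The approximation of common element for maximal monotone operator, generalized mixed equilibrium problem and fixed point problem, J. Egyptian Math. Soc. 23 (2015) 326–333.

[2] L.C. Ceng, S.M. Guu, H.Y. Hu, J.C. Yao, Hybrid shrinking projection method for a generalized equilibrium problem, a maximal monotone operator and a countable family of relatively nonexpansive mappings, Comput. Math. Appl. 61 (2011) 2468–2479.

[3] Y. Benyamini, J. Lindenstrauss, Geometric Nonlinear Functional Analysis, vol. 1, American Mathematical Society, Providence, 2000.

[4] V. Bergelson, A. del Junco, M. Lemańczyk, J. Rosenblatt, Rigidity and non-recurrence along sequences, Ergodic Theory Dynam. Systems 34 (2014) 1464–1502.

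[5] T. Eisner, S. Grivaux, Hilbertian Jamison sequences and rigid dynamical systems, J. Funct. Anal. 261 (2011) 2013–2052.

[6] I.Z. Ruzsa, Arithmetical topology, in: Number Theory, vol. I (Budapest, 1987), Colloq. Math. Soc. János Bolyai 51, North-Holland, 1990, pp. 473–504.

[7] E.G. Zelenyuk, I.V. Protasov, Topologies on abelian groups, Math. USSR-Izv. 37 (1991) 445–460.

[8] C. Badea, S. Grivaux, É. Matheron, Rigidity sequences, Kazhdan sets and group topologies on the integers, J. Anal. Math. 143 (2021) 313–347; numbering as in arXiv:1812.09014.

[9] E. Glasner, B. Weiss, On Hilbert dynamical systems, Ergodic Theory Dynam. Systems 32 (2012) 629–642.

[10] A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space, preprint, arXiv:2612.22918, 2026.

[11] T. Pytlik, R. Szwarc, An analytic family of uniformly bounded representations of free groups, Acta Math. 157 (1986) 287–309.

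[12] M. Charikar, K. Makarychev, Y. Makarychev, Local global tradeoffs in metric embeddings, SIAM J. Comput. 39 (2010) 2487–2512.

[13] W.J. Davis, T. Figiel, W.B. Johnson, A. Pełczyński, Factoring weakly compact operators, J. Funct. Anal. 17 (1974) 311–327.

[14] J.A. Clarkson, The von Neumann–Jordan constant for the Lebesgue spaces, Ann. of Math. 38 (1937) 114–115.

[15] M. Kato, Y. Takahashi, On the von Neumann–Jordan constant for Banach spaces, Proc. Amer. Math. Soc. 125 (1997) 1055–1062.

[16] R.C. James, Uniformly non-square Banach spaces, Ann. of Math. 80 (1964) 542–550.

[17] P. Enflo, Banach spaces which can be given an equivalent uniformly convex norm, Israel J. Math. 13 (1972) 281–288.

[18] U. Bader, A. Furman, T. Gelander, N. Monod, Property (T) and rigidity for actions on Banach spaces, Acta Math. 198 (2007) 57–105.

[19] J. Bourgain, On the maximal ergodic theorem for certain subsets of the integers, Israel J. Math. 61 (1988) 39–72.
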